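\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\s{\sigma}
\def\wt{\widetilde}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\M{{\mathbb M}}
\def\T{{\mathcal T}}
\def\vv{{\mathsf v}}
\def\d{{\rm d}}
\def\1{{\mathbf 1}}
\def\Id{\mathrm{Id}}
\def\Ai{\mathrm{Ai}}
\def\re{\operatorname{Re}}
\def\ath{\operatorname{artanh}}
\def\Ft{F_{\rm tac}}
\def\QED{\hfill{\bf Q.E.D.}\par\vskip 6pt}

\begin{document}

\begin{center}
{\Large\bf The generating function of the tacnode process on half-lines and space-time sets, its zeros and the law of the individual paths\par}
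\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip
\begin{center}{\bf Abstract}\end{center}
Bertola and Cafasso wrote the generating function of the symmetric tacnode process, for bounded intervals at finitely many times, as an explicit Fredholm determinant divided by the Tracy--Widom distribution. We prove a formula of this kind, for the symmetric and the asymmetric process, which allows half-lines, with their infinite occupation numbers renormalized into heights. The paths may also be required to avoid a space-time set. This can be any compact set, or any closed set lying between two parabolas with less than $3/4$ of the curvature of the two edges. The formula gives all finite-dimensional distributions of the individual paths. We further prove that the joint generating function of the heights at finitely many space-time points has no zeros when $\sum_j|\arg z_j|<\pi$. The constant $\pi$ is sharp. As a consequence the height at a point is, up to a shift, a difference of two sums of independent Bernoulli variables.

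\section{Introduction}

When two large groups of non-intersecting Brownian paths fill two regions that touch at one point, the paths near that point are described by the tacnode process. Its kernel was found in different forms by Adler, Ferrari and van Moerbeke \cite{AFvM}, by Delvaux, Kuijlaars and Zhang \cite{DKZ} and by Johansson \cite{Jo1}. Ferrari and Vet\H o \cite{FV} obtained the multi-time kernel in the asymmetric case, where the two edges are parabolas $\xi=-\tau^2/t_1$ and $\xi=\tau^2/t_2$ of different curvatures. The various forms were identified with each other in \cite{AJvM,De}.

The kernel contains the resolvent of the Airy kernel. Bertola and Cafasso \cite[Theorem 3.2]{BC} removed the resolvent from the generating function of the symmetric process: for bounded intervals at finitely many times, they wrote it as a Fredholm determinant built from Airy functions and heat kernels, divided by a value $F_2(\wt\s)$ of the Tracy--Widom distribution. Girotti \cite{Gi} used their formula to prove the degeneration into two Airy processes. More recently Yao and Zhang \cite{YZ} and Xu \cite{Xu} found Hamiltonian representations and large gap asymptotics, for one and for several bounded intervals at a single time.

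These formulas leave out two basic questions. The first is the law of a given path. The tacnode process has no top or bottom path, every half-line contains infinitely many points, and the occupation number of a bounded interval does not say which paths are in it. The second is the probability that a gap stays open during a whole interval of time.

The aim of this paper is to answer both with one formula. We label the paths $\dots>\T_0>\T_1>\T_2>\dots$ so that $\T_1$ is the highest path of the lower group; the labels turn out to be determined by the unlabelled points. The \emph{height}
\begin{equation}\label{height}
h(\tau,\xi):=\max\{k\in\Z:\ \T_k(\tau)>\xi\}
\end{equation}
is the renormalized occupation number of $(\xi,\infty)$, and the occupation number of $(\xi,\xi']$ is $h(\tau,\xi)-h(\tau,\xi')$. Our main result, Theorem \ref{main}, gives in particular
\begin{equation}\label{intro}
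\Big\langle \1\{\text{no path meets }E\}\prod_{j=1}^r z_j^{\,h(\tau_j,\xi_j)}\Big\rangle=\frac{\det[\Id+\M]}{F_2(\wt\s)},\qquad z_j\in\C\setminus\{0\}.
\end{equation}
Here $E$ is any closed subset of the $(\tau,\xi)$-plane such that
\begin{equation}\label{region}
E\subset\{-R-\kappa\tau^2/t_1\le\xi\le R+\kappa\tau^2/t_2\}\qquad\text{for some }R>0,\quad 0\le\kappa<\tfrac34 .
\end{equation}
The operator $\M$ acts on $L^2(\R_+)\oplus L^2(\R_+)$, whatever the number of times. For the symmetric process with overlap $\s$, one half-line and $E=\emptyset$, it is
\[
\M=\left[\begin{array}{c|c}(z-1)\,I^{++}_{x>\xi}& I^{+-}_{x<\xi}+z\,I^{+-}_{x>\xi}\\[4pt]\hline
\rule{0pt}{13pt} z^{-1}I^{-+}_{x<\xi}+I^{-+}_{x>\xi}&(z^{-1}-1)\,I^{--}_{x<\xi}\end{array}\right],
\]
where $I_J^{\pm\pm}(u,v)=\int_J\Ai^{(\tau)}(\s+u\pm x)\,\Ai^{(-\tau)}(\s+v\pm x)\,\d x$ and $\Ai^{(\tau)}(x)=e^{\tau x+2\tau^3/3}\Ai(x+\tau^2)$. The theorem of \cite{BC} is the symmetric case in which $E=\emptyset$ and the variables $z_j$ attached to each time have product one.

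Our second result, Theorem \ref{zeros}, concerns the zeros of the numerator. If the gap probability of $E$ is positive, then \eqref{intro} does not vanish for $\sum_j|\arg z_j|<\pi$, wherever the points are placed and for all values of the parameters. For a determinantal process with Hermitian kernel, the zeros of the generating function of an occupation number are located by the spectral theorem \cite{HKPV}. The extended tacnode kernel is not Hermitian, and we use total positivity instead.

Several of our tools come from earlier work. Kernels defined by Brownian expectations were used for the Airy process by Corwin, Quastel and Remenik \cite{CQR}, for general multiplicative functionals by Borodin, Corwin and Remenik \cite{BCR}, and for the hard-edge tacnode by Ferrari and Vet\H o \cite{FV2}. Quastel and Remenik \cite{QR} treated the Airy process on infinite time intervals, where the constant $3/4$ also appears. Johansson \cite{Jo2} used a parameter $z$ on a half-line, compensated by dividing a block of rows by $z$, to compute the two-time distribution in last passage percolation. The picture of the tacnode as two colliding Airy processes goes back at least to \cite{Jo1}; here it serves to label the paths.

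The paper is arranged as follows.
\begin{itemize}
\item In Section 2 we define $\M$, prove an analogue of \eqref{intro} for finitely many Brownian bridges, and show that the operators converge.
\item In Section 3 we prove the main theorem and recover the formula of \cite{BC}. We then deduce the laws of the individual paths and relate $\T_1$ to the two-time distribution.
\item In Section 4 we prove the theorem on the zeros and the Bernoulli decomposition of the height.
\item The appendix contains the estimate needed when $E$ is unbounded.
\end{itemize}

\section{The kernel and its analogue for two groups of Brownian bridges}

We fix $t_1,t_2>0$ and $\s_1,\s_2\in\R$, and put $\wt\s=(\s_1+\s_2)(t_1+t_2)^{-1/3}$. Brownian motions have transition density $p_s(x,y)=(4\pi s)^{-1/2}e^{-(x-y)^2/4s}$. Let
\begin{equation}\label{A}
A_t(\tau,x):=t^{-\frac13}e^{\frac{2\tau^3}{3t^2}+\frac{\tau x}{t}}\Ai\big(t^{-\frac13}x+t^{-\frac43}\tau^2\big)=\int_{c+i\R}e^{\frac{tw^3}3+\tau w^2-xw}\frac{\d w}{2\pi i},\qquad tc+\tau>0,
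\end{equation}
and define vectors $\phi_1(\tau,x),\phi_2(\tau,x)\in L^2(\R_+,\d u)$ by
\[
\phi_1(\tau,x;u):=A_{t_1}(\tau,\s_1+u+x),\qquad \phi_2(\tau,x;u):=A_{t_2}(\tau,\s_2+u-x).
\]
We write $f\otimes g$ for the operator with kernel $f(u)g(v)$. By \eqref{A}, $e^{cx}A_t(\tau,x)$ is the Fourier transform of a Schwartz function, and the convolution theorem gives
\begin{equation}\label{heat}
\int_\R\phi_a(\tau,x)p_s(x,y)\,\d x=\phi_a(\tau+s,y),\qquad \int_\R\phi_1(\tau,x)\otimes\phi_2(-\tau,x)\,\d x=B,
\end{equation}
where $B(u,v):=A_{t_1+t_2}(0,\s_1+\s_2+u+v)$. A dilation turns $B$ into the operator with kernel $\Ai(\wt\s+u+v)$. Hence
\begin{equation}\label{D}
D:=\begin{bmatrix}\Id&B\\B&\Id\end{bmatrix}\qquad\text{satisfies}\qquad\det D=\det[\Id-B^2]=F_2(\wt\s)>0 .
\end{equation}

\begin{defn}\label{weight}
A {\bf weight} is a function of a continuous path $\gamma$ of the form
\[
\Phi(\gamma)=\1\{(\tau,\gamma(\tau))\notin E\text{ for all }\tau\}\prod_{j=1}^r g_j(\gamma(\tau_j)).
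\]
Here $E$ is closed and satisfies \eqref{region}, and each $g_j:\R\to\C$ is a bounded Borel function, equal to $1$ on $(-\infty,-R)$ and to a constant $z_j\ne0$ on $(R,\infty)$. We put $z:=z_1\cdots z_r$. The weight is {\bf elementary} if $E=\emptyset$ and the $g_j$ are continuous.
\end{defn}
The times need not be distinct. By merging factors we may assume $\tau_1<\dots<\tau_r$ when convenient.

Let $\Psi$ be a bounded Borel function of the restriction of $\gamma$ to an interval $[\alpha,\beta]$. Let $\EE_{x,y}$ refer to the Brownian bridge from $(\alpha,x)$ to $(\beta,y)$. For $a,b\in\{1,2\}$ set
\begin{equation}\label{bracket}
[\Psi]_{ab}:=\iint_{\R^2}\phi_a(\alpha,x)\otimes\phi_b(-\beta,y)\ p_{\beta-\alpha}(x,y)\,\EE_{x,y}[\Psi]\,\d x\,\d y .
\end{equation}
We use $[\Psi]_{11}$ only if $\Psi$ vanishes on the paths staying below some level $-R$, and $[\Psi]_{22}$ only if $\Psi$ vanishes on the paths staying above some level $R$. With this convention the integrals converge absolutely in trace norm (Lemma \ref{conv}). By \eqref{heat} and the Markov property they do not change when $[\alpha,\beta]$ is enlarged. For a weight with compact $E$ we define
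\begin{equation}\label{M}
\M_\Phi:=\left[\begin{array}{c|c}{[\Phi-1]_{11}}&{[\Phi]_{12}}\\[3pt]\hline \rule{0pt}{12pt}{[\Phi/z]_{21}}&{[\Phi/z-1]_{22}}\end{array}\right]\qquad\text{on } L^2(\R_+)\oplus L^2(\R_+).
\end{equation}
For unbounded $E$, let $\Phi_L$ be the weight with $E\cap\{|\tau|\le L\}$ in place of $E$. Then $\M_\Phi$ is defined as the trace norm limit of $\M_{\Phi_L}$ along integers $L\to\infty$, which exists by Proposition \ref{app}.

\medskip
We now describe the finite model. For a large integer $T$ put
\[
n_a=\lceil T^3/t_a^2\rceil,\qquad d_a=2\sqrt{n_aT},\qquad \delta_a=\sqrt{T/n_a},\qquad e_1=-d_1-\s_1<e_2=d_2+\s_2 .
\]
Let $X^T_1>\dots>X^T_{n_1}$ be non-intersecting Brownian bridges on $[-T,T]$ that start and end at $e_1$. Let $Y^T_1<\dots<Y^T_{n_2}$ be an independent group that starts and ends at $e_2$. Each group is the spectrum of a Hermitian Brownian bridge, and it is the limit in law of non-intersecting bridges with distinct endpoints. We denote by $N_T$ the event that $X_1^T<Y_1^T$ on $[-T,T]$.

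Let $\psi_k$ be the orthonormal Hermite functions with Gaussian factor $e^{-\eta^2/4}$. For $|\tau|<T$ set
\begin{equation}\label{f}
f_k(\tau,y):=\Big(\frac{T-\tau}{T+\tau}\Big)^{\frac k2+\frac14}\vv^{-\frac14}\,\psi_k\Big(\frac y{\sqrt\vv}\Big)\,e^{\frac{\tau y^2}{4T\vv}},\qquad \vv=T-\frac{\tau^2}T .
\end{equation}
Orthonormality and the generating function of the Hermite polynomials give
\begin{equation}\label{gen}
\int_\R f_k(\tau,y)f_l(-\tau,y)\,\d y=\delta_{kl},\qquad
\sum_{k\ge0}\frac{s^k}{\sqrt{k!}}f_k(\tau,y)=(8\pi T)^{\frac14}e^{\frac{s^2}2}p_{T+\tau}(2s\sqrt T,y).
\end{equation}
In particular $f_k$ evolves by the heat semigroup. Put $f^1_k(\tau,x)=f_k(\tau,x-e_1)$, $f^2_k(\tau,x)=f_k(\tau,e_2-x)$, and
\[
\phi_a^T(\tau,x;u):=\delta_a^{-1/2}f^a_{n_a-1-\lfloor u/\delta_a\rfloor}(\tau,x)\quad\text{for }0\le u<n_a\delta_a,
\]
with $\phi_a^T=0$ for larger $u$. We define $[\Psi]^T_{ab}$ and $\M^T_\Phi$ by \eqref{bracket} and \eqref{M}, with $\phi^T_a$ in place of $\phi_a$.

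\begin{prop}\label{finite}
Let $\Phi$ be elementary, with all $|\tau_j|<T$, and let $\Pi_T=\prod_i\Phi(X_i^T)\prod_i z^{-1}\Phi(Y_i^T)$. Then
\[
\EE[\Pi_T\1_{N_T}]=\det[\Id+\M^T_\Phi],\qquad \EE[\Pi_T]=\det\big[\Id+[\Phi-1]^T_{11}\big]\det\big[\Id+[\Phi/z-1]^T_{22}\big].
\]
\end{prop}
{\bf Proof.} Replace $e_1$ and $e_2$ by two clusters of $n_1$ and $n_2$ distinct points $y_i$, the $i$-th bridge starting and ending at $y_i$. Let $Q_\Phi(y,y')=p_{2T}(y,y')\EE_{y,y'}[\Phi]$, which is a smooth function. The Karlin--McGregor formula \cite{KM} and the Andr\'eief identity give
\begin{equation}\label{KM}
z^{n_2}\,\EE[\Pi_T\1_{N_T}]=\frac{\det[Q_\Phi(y_i,y_j)]_{\text{both clusters}}}{\det[p_{2T}(y_i,y_j)]_{\text{first cluster}}\ \det[p_{2T}(y_i,y_j)]_{\text{second cluster}}}.
\end{equation}
We let the clusters shrink to $e_1$ and $e_2$.

The left side converges provided that $\PP\{\min(Y_1^T-X_1^T)=0\}=0$. The trace of a Hermitian Brownian bridge is independent of its traceless part. Therefore $X_1^T(\tau)=\zeta\,(T^2-\tau^2)+\wt X(\tau)$, with $\zeta$ a nondegenerate Gaussian variable independent of $(\wt X,Y^T)$. Since $e_1<e_2$, the minimum vanishes for at most one value of $\zeta$, as required.

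On the right side we take divided differences within each cluster. In the limit the entries become the derivatives of the kernels at $(e_a,e_b)$, of orders $k<n_a$ and $l<n_b$. By \eqref{gen}, the functions $f^a_k(\tau,x)$, $k<n_a$, are obtained from $\partial_y^kp_{T+\tau}(y,x)|_{y=e_a}$, $k<n_a$, by an invertible triangular matrix that does not depend on $(\tau,x)$. This change of basis leaves the ratio unchanged. It turns both matrices in the denominator into the identity, and the one in the numerator into
\begin{equation}\label{matrix}
\Big[\int_{\R^r} f^a_k(\tau_1,x_1)g_1(x_1)\prod_{j=2}^r p_{\tau_j-\tau_{j-1}}(x_{j-1},x_j)g_j(x_j)\ f^b_l(-\tau_r,x_r)\,\d x\Big]_{(a,k),(b,l)} .
\end{equation}
Divide the $n_2$ rows with $a=2$ by $z$. By the first identity in \eqref{gen}, the result is the identity plus the matrix of $\M_\Phi^T$ in the orthonormal system of step functions used to define $\phi^T_a$. This proves the first formula. The second follows from the same computation for each group separately.\QED

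\subsection{From the Hermite to the Airy functions}

\begin{lemma}\label{conv}
Fix $L>0$. For every $x$ we have $\phi^T_a(-L,x)\to\phi_a(-L,x)$ in $L^2(\R_+)$ as $T\to\infty$. There are $c,C>0$ such that, for all large $T$ and all $x$,
\begin{equation}\label{bound}
\|\phi^T_1(-L,x)\|\le Ce^{-cx-|x|},\qquad \|\phi^T_2(-L,x)\|\le Ce^{cx-|x|}.
\end{equation}
Moreover the following hold in trace norm, for $[\alpha,\beta]\subset[-L,L]$. The integral \eqref{bracket} converges absolutely; $[\Psi]^T_{ab}\to[\Psi]_{ab}$; and $[\Psi_m]_{ab}\to[\Psi]_{ab}$ whenever $\Psi_m\to\Psi$ boundedly and almost surely under the bridge measures, with the same $L$ and $R$ for all $m$.
\end{lemma}
{\bf Proof.} We use three classical facts \cite{Sz}:
\[
\psi_k''=\big(\tfrac{\eta^2}4-k-\tfrac12\big)\psi_k,\qquad \|\psi_k\|_\infty\le C(k+1)^{-\frac1{12}},\qquad k^{\frac1{12}}\psi_k(2\sqrt k+\zeta k^{-\frac16})\to\Ai(\zeta),
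\]
the last one locally uniformly in $\zeta$. After a reflection and a shift of $x$, it suffices to treat $a=1$, $\s_1=0$, and we drop the index. Put $\epsilon=L/T$, $\vv=T(1-\epsilon^2)$, $m=\lfloor u/\delta\rfloor$, $k=n-1-m$ and $\eta=(d+x)/\sqrt\vv$. By \eqref{f},
\[
\phi^T(-L,x;u)=\delta^{-\frac12}\vv^{-\frac14}e^{\Sigma}\,\psi_k(\eta),\qquad
\Sigma=n\Big(\ath\epsilon-\frac{\epsilon}{1-\epsilon^2}\Big)-\big(m+\tfrac12\big)\ath\epsilon-\frac{\epsilon x^2}{4\vv}-\ell x,
\]
where $\ell=\epsilon d/(2\vv)\to L/t$. For fixed $x$ and $u$ we have
\[
\delta^{-\frac12}\vv^{-\frac14}\sim t^{-\frac13}n^{\frac1{12}},\qquad \Sigma\to-\frac{2L^3}{3t^2}-\frac{L(u+x)}t,\qquad k^{\frac16}(\eta-2\sqrt k)\to t^{-\frac13}(u+x)+t^{-\frac43}L^2 .
\]
This gives pointwise convergence to $A_t(-L,u+x)$.

For the bound, note first that $\Sigma\le-\ell x$. Let $\mu>0$ and $\eta_0=2(k+\frac12+\mu^2\vv)^{1/2}$. On $[\eta_0,\infty)$ the coefficient in the differential equation is at least $\mu^2\vv$, so the maximum principle gives
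\[
|\psi_k(\eta)|\le\|\psi_k\|_\infty\, e^{-\mu\sqrt\vv\,(\eta-\eta_0)} .
\]
For $\eta<\eta_0$ this inequality is trivial. We have $\eta\ge2\sqrt n+x/\sqrt\vv$ and, by concavity, $\eta_0\le2\sqrt n+(\mu^2\vv-m-\frac12)/\sqrt n$. Thus for large $T$
\[
\mu\sqrt\vv\,(\eta-\eta_0)\ge\mu x+\mu u/4-\mu^3t .
\]
Also $n/(k+1)\le2+4u^2$, because $m>n/2$ forces $u\ge\sqrt{nT}/2$. Altogether
\[
|\phi^T(-L,x;u)|\le Ce^{\mu^3t}(1+u)\,e^{-\mu u/4}\,e^{-(\mu+\ell)x}.
\]
Take $c=3+L/\min(t_1,t_2)$, and $\mu=c\pm1-\ell\ge 1$ according to the sign of $x$. This proves \eqref{bound} and, by dominated convergence, the convergence in $L^2(\R_+)$. The limits $\phi_a$ inherit \eqref{bound}.

For the remaining statements we may take $[\alpha,\beta]=[-L,L]$; smaller intervals follow from \eqref{heat} and Fubini's theorem. Since $\|f\otimes g\|_1=\|f\|\,\|g\|$, it is enough to exhibit an integrable majorant. For $a\ne b$ we can use $Ce^{c|x-y|-|x|-|y|}p_{2L}(x,y)$. For $a=b=1$ only bridges that reach $[-R,\infty)$ contribute, and the reflection principle gives
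\[
p_{2L}(x,y)\,|\EE_{x,y}[\Psi]|\le C\exp\Big(-\frac{(x+R)_-^2+(y+R)_-^2}{8L}\Big).
\]
This is integrable against $e^{-c(x+y)}$. The case $a=b=2$ is symmetric.\QED

\section{Generating functions of the tacnode paths as a ratio of determinants}

In our notation, with $\phi=(\phi_1,\phi_2)$, the kernel of the process takes the following form.

\begin{defn}[\cite{FV}, formula (71)]\label{defK}
The {\bf extended tacnode process} is the determinantal process with kernel
\[
\mathbb K^{\rm tac}(\tau,x;\tau',y)=-\1_{\tau<\tau'}\,p_{\tau'-\tau}(x,y)+\big(\phi(-\tau,x),D^{-1}\phi(\tau',y)\big)_{L^2(\R_+)\oplus L^2(\R_+)} .
\]
\end{defn}
The parameters $(\lambda,\s)$ of \cite{FV} correspond to $(t_1,t_2,\s_1,\s_2)=(1,\lambda^{-1/2},\s,\lambda^{1/2}\s)$, and the integration variable there is $\wt\s+(t_1+t_2)^{-1/3}u$. Other values of our parameters differ from these by a Brownian scaling and a translation. For $t_a=1$ and $\s_a=\s$ we obtain the transpose of the kernel in \cite[Definition 3.1]{BC}.

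To label the points we use two independent parabolic Airy line ensembles $\mathfrak A$ and $\mathfrak A'$. Thus $\mathfrak A_1>\mathfrak A_2>\dots$ are continuous, and for each $\tau$ the points $\mathfrak A_i(\tau)+\tau^2$ form the Airy point process. Put
\[
X_i(\tau)=t_1^{1/3}\mathfrak A_i(t_1^{-2/3}\tau)-\s_1,\qquad Y_i(\tau)=\s_2-t_2^{1/3}\mathfrak A_i'(t_2^{-2/3}\tau),\qquad N=\{X_1<Y_1\text{ on }\R\}.
\]
We quote three facts.
\begin{itemize}
\item[(A)] The paths $X_i^T,Y_i^T$ converge jointly in law to $X_i,Y_i$, uniformly on compact time intervals \cite{CH}.
\item[(B)] The maximum of $X_1-Y_1$ is attained, and $(t_1+t_2)^{-1/3}(\max(X_1-Y_1)+\s_1+\s_2)$ has distribution $F_2$. This is an instance of the composition law of the directed landscape \cite{DOV}. In particular $\PP(N)=F_2(\wt\s)$.
\item[(C)] Almost surely $\mathfrak A_i\to-\infty$ uniformly on compact intervals as $i\to\infty$. Indeed $\mathfrak A_i(0)\sim-(3\pi i/2)^{2/3}$, while the oscillation of $\mathfrak A_i$ on a compact interval grows at most like a power of $\log i$ \cite{DV}.
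\end{itemize}
Set $\T_k=X_k$ for $k\ge1$ and $\T_k=Y_{1-k}$ for $k\le0$. We write ${\rm Prob}$ and $\langle\cdot\rangle$ for probability and expectation conditioned on $N$. Proposition \ref{ident} below confirms that the $\T_k$ are then the paths of the process in Definition \ref{defK}. The generating function of a weight $\Phi$ is
\[
\Ft(\Phi):=\langle\Pi\rangle,\qquad \Pi:=\prod_{k\ge1}\Phi(\T_k)\prod_{k\le0}z^{-1}\Phi(\T_k).
\]
The variable $\Pi$ is the indicator that no path meets $E$, times a product with finitely many factors different from $1$. More precisely,
\begin{equation}\label{dom}
|\Pi|\le C^{\nu},\qquad \nu:=\#\{(i,j):X_i(\tau_j)\ge-R\}+\#\{(i,j):Y_i(\tau_j)\le R\}.
\end{equation}
Since the Airy kernel is of trace class on every half-line $(s,\infty)$, H\"older's inequality shows that $\nu$ has all exponential moments. If $g_j=1$ on $(-\infty,\xi_j]$ and $g_j=z_j$ on $(\xi_j,\infty)$, then $\Ft(\Phi)$ is the left side of \eqref{intro}.

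\begin{theorem}\label{main}
For all $t_1,t_2>0$, $\s_1,\s_2\in\R$ and every weight $\Phi$ as in Definition \ref{weight}, the operator $\M_\Phi$ is of trace class and
\begin{equation}\label{mainf}
\Ft(\Phi)=\frac{\det[\Id+\M_\Phi]}{F_2(\wt\s)} .
\end{equation}
\end{theorem}
{\bf Proof.} By (B) we have to show that $\EE[\Pi\1_N]=\det[\Id+\M_\Phi]$. We enlarge the class of weights in four steps.

\emph{Step 1: elementary weights.} By Skorokhod's theorem we may assume that the convergence in (A) is almost sure. Outside $N$ we have $\max(X_1-Y_1)>0$ almost surely, and then $N_T$ fails for large $T$. Hence $\PP(N_T\setminus N)\to0$. Proposition \ref{finite} and Lemma \ref{conv} with $\Phi=1$ give $\PP(N_T)\to\det D=\PP(N)$. It follows that $\1_{N_T}\to\1_N$ in probability.

Almost surely there is an index $i$ with $X_i(\tau_j)<-R$ and $Y_i(\tau_j)>R$ for all $j$. For large $T$ the same inequalities hold in the finite model, for this index and hence for all larger ones. As the $g_j$ are continuous, $\Pi_T\to\Pi$ almost surely. The second formula of Proposition \ref{finite}, applied to $|\Phi|^2$, and Lemma \ref{conv} show that $\EE|\Pi_T|^2$ is bounded. So $\EE[\Pi_T\1_{N_T}]\to\EE[\Pi\1_N]$. On the other side $\M^T_\Phi\to\M_\Phi$ in trace norm, and the claim follows from Proposition \ref{finite}.

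\emph{Step 2: Borel functions $g_j$, with $E=\emptyset$.} Mollify the $g_j$. The approximations are uniformly bounded, have the same $z_j$ and a common $R$, and converge almost everywhere. The variables $X_i(\tau_j)$ and $Y_i(\tau_j)$ have densities, and so do the values of a Brownian bridge at interior times. The two sides therefore converge, by \eqref{dom} and by Lemma \ref{conv}.

\emph{Step 3: compact $E$.} Let $O$ be the open $\varepsilon$-neighbourhood of $E$, with $\varepsilon<1$. Choose $L$ and $R$, independent of $\varepsilon$, so that all $|\tau_j|<L$ and $O\subset(-L,L)\times(-R,R)$. Let $s_1,s_2,\dots$ be dense in $(-L,L)$. For every continuous $\gamma$,
\[
\1\{\gamma\text{ avoids }E\}=\lim_{\varepsilon\to0}\ \lim_{m\to\infty}\ \prod_{l\le m}\1\{(s_l,\gamma(s_l))\notin O\}.
\]
Multiplied by $\prod_jg_j(\gamma(\tau_j))$, the finite products are weights covered by Step 2. The determinant passes to both limits by Lemma \ref{conv}. So does the expectation, because only finitely many paths meet $[-L,L]\times[-R,R]$ by (C), and the majorant \eqref{dom} built from the original times applies throughout.

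\emph{Step 4: unbounded $E$.} The events that no path meets $E\cap\{|\tau|\le L\}$ decrease to the event that no path meets $E$. Thus $\Ft(\Phi_L)\to\Ft(\Phi)$ by \eqref{dom}, while $\M_{\Phi_L}\to\M_\Phi$ in trace norm by Proposition \ref{app}.\QED

\begin{remark}[Larger sets]\rm
Condition \eqref{region} is used only to construct the limiting operator. If $E$ is closed and each $E\cap\{|\tau|\le L\}$ is compact, Step 4 still expresses the generating function as $\lim_L\det[\Id+\M_{\Phi_L}]/F_2(\wt\s)$. We do not claim that the operators converge in this generality.
\end{remark}

\begin{prop}\label{ident}
Under ${\rm Prob}$, the points $\T_k(\tau_j)$, $k\in\Z$, $j=1,\dots,r$, form the determinantal process of Definition \ref{defK}. For each $\tau$, the labels are almost surely a measurable function of the set $\{\T_k(\tau):k\in\Z\}$.
\end{prop}
{\bf Proof.} Take $E=\emptyset$, $\tau_1<\dots<\tau_r$, and $g_j=1-q_j$ with $q_j$ supported in $[-R,R]$. On $\bigoplus_jL^2([-R,R])$ let $q$ be the multiplication by $(q_j)$, and let $G$ have the blocks $\1_{i<j}\,p_{\tau_j-\tau_i}$. Put
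\[
Uf=\sum_j\int\phi(\tau_j,x)f_j(x)\,\d x,\qquad (Vw)_j(x)=(\phi(-\tau_j,x),w).
\]
The operators $G,U,V$ are of trace class, because their kernels are smooth in the variables ranging over $[-R,R]$. The operator $Gq$ is nilpotent. Expanding $\prod_j(1-q_j)$ in \eqref{bracket} and using \eqref{heat}, we find
\[
\Id+\M_\Phi=D+\sum_{k\ge1}(-1)^kUq(Gq)^{k-1}V=D-Uq(\Id+Gq)^{-1}V .
\]
Since $\det[\Id+Gq]=1$, the two Schur complements of a block matrix give
\begin{equation}\label{schur}
\det[\Id+\M_\Phi]=\det\left[\begin{array}{c|c}D&Uq\\\hline V&\Id+Gq\end{array}\right]=F_2(\wt\s)\det[\Id-\mathbb K^{\rm tac}q].
\end{equation}
By Theorem \ref{main}, $\langle\prod_{j,k}(1-q_j(\T_k(\tau_j)))\rangle=\det[\Id-\mathbb K^{\rm tac}q]$ for all such $q$. This is the first claim.

For the second we use a theorem of Bufetov \cite{Bu}: for the Airy point process, the number of points in a bounded interval is almost surely a measurable function of the configuration outside it. Fix such functions for the process $\{X_i(\tau)\}$ and the intervals $[-m,m]$, $m\in\mathbb N$. Let $\Omega$ be the set of configurations on which they all give the correct value. If a nonempty finite set is removed from a configuration in $\Omega$, the result is not in $\Omega$. The configuration $\{\T_i(\tau):i\ge1\}$ lies in $\Omega$ almost surely, also after conditioning on $N$. Hence $k=1$ is the only index for which $\{\T_i(\tau):i\ge k\}\in\Omega$, and this determines the labels.\QED

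\begin{remark}[The formula of Bertola and Cafasso]\rm
In the symmetric case the middle term of \eqref{schur} is the $3\times3$ block determinant of \cite[Theorem 3.2]{BC}, up to a transposition, signs and a rescaling of the variables. The second equality in \eqref{schur} is their argument. It needs $\mathbb K^{\rm tac}q$ to be of trace class, which fails for half-lines.
\end{remark}

\subsection{From the generating function to the individual paths}

Given points $(\tau_j,\xi_j)$ and a closed set $E$ satisfying \eqref{region}, we write $\M(E,\vec z)$ for the operator in \eqref{intro}.

\begin{cor}\label{paths}
For all $k_1,\dots,k_r\in\Z$,
\begin{multline}\label{fdd}
{\rm Prob}\{\T_{k_j}(\tau_j)\le\xi_j\text{ for all }j,\text{ and no path meets }E\}\\
=\frac1{F_2(\wt\s)}\oint\!\cdots\!\oint_{|z_j|=\frac12}\det[\Id+\M(E,\vec z)]\prod_{j=1}^r\frac{\d z_j}{2\pi i\,z_j^{k_j}(1-z_j)} .
\end{multline}
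Further, let $\ell_-\le\ell_+$ be continuous functions on a closed, possibly unbounded, interval $J$. Suppose that $E=\{\tau\in J,\ \ell_-(\tau)\le\xi\le\ell_+(\tau)\}$ satisfies \eqref{region}. Then, with $r=1$ and any $(\tau_1,\xi_1)\in E$,
\begin{equation}\label{corridor}
{\rm Prob}\{\T_{k+1}<\ell_-\text{ and }\T_k>\ell_+\text{ on }J\}=\frac1{F_2(\wt\s)}\oint_{|z|=1}\det[\Id+\M(E,z)]\frac{\d z}{2\pi i\,z^{k+1}} .
\end{equation}
\end{cor}
{\bf Proof.} By \eqref{height}, $\T_k(\tau)\le\xi$ if and only if $h(\tau,\xi)<k$. For an integer $h$ we have $\1_{h<k}=\oint_{|z|=1/2}\frac{z^{h-k}\,\d z}{2\pi i(1-z)}$. So \eqref{fdd} follows from \eqref{intro} and Fubini's theorem. Since the paths are continuous and ordered, the event in \eqref{corridor} says that no path meets $E$ and $h(\tau_1,\xi_1)=k$. Its probability is the coefficient of $z^k$ in \eqref{intro}.\QED

\subsection{From the tacnode to the two-time distribution}

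Let $\mathcal L$ be the directed landscape \cite{DOV}, and take $\s_1=0$, $\s_2=s$. The functions $\mathcal L(0,-t_1;\cdot,0)$ and $s-\mathcal L(\cdot,0;0,t_2)$ are independent and distributed as $X_1$ and $Y_1$. By the composition law, $N$ corresponds to the event $\mathcal L(0,-t_1;0,t_2)<s$. Formula \eqref{fdd} therefore gives
\begin{align*}
\PP\{\mathcal L(0,-t_1;\tau,0)\le\xi,\ \mathcal L(0,-t_1;0,t_2)\le s\}&=F_2(\wt\s)\,{\rm Prob}\{\T_1(\tau)\le\xi\}\\
&=\oint_{|z|=\frac12}\det[\Id+\M(\emptyset,z)]\frac{\d z}{2\pi i\,z(1-z)} .
\end{align*}
The left side is the two-time distribution, for which Johansson \cite{Jo2} already has a formula of this shape. The identity shows that it is, up to the factor $F_2(\wt\s)$, the law of a single tacnode path. The ratio of the two time spans is the ratio of the two curvatures.

\section{The zeros of the numerator}

We write $\operatorname{TV}$ for the total variation of a function on $\R$.

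\begin{theorem}\label{zeros}
Let $\Phi$ be a weight with $g_j=\rho_je^{i\theta_j}$, where $\rho_j\ge0$ and $\theta_j$ is real, zero near $-\infty$ and constant near $+\infty$. Suppose that
\[
\Theta:=\sum_{j=1}^r\operatorname{TV}(\theta_j)<\pi\qquad\text{and}\qquad \Ft(|\Phi|)>0 .
\]
Then $\Ft(\Phi)\ne0$, that is, $\Id+\M_\Phi$ is invertible. In particular, for arbitrary points $(\tau_j,\xi_j)$ and $z_j\neq0$,
\[
\Big\langle\prod_{j=1}^r z_j^{\,h(\tau_j,\xi_j)}\Big\rangle\ne0\qquad\text{whenever}\qquad\sum_{j=1}^r|\arg z_j|<\pi .
\]
\end{theorem}
The proof counts sign changes of real parts, in the spirit of Schoenberg's theorem on zero-free sectors \cite{Sch}.

\medskip\noindent
{\bf Proof.} For a continuous real function $f$ let $S(f)$ be its number of sign changes. For a continuous complex function $f$ put
\[
W(f):=\sup\sum_{i}\angle\big(f(x_{i-1}),f(x_i)\big).
\]
Here $\angle\in[0,\pi]$ is the angle between two nonzero complex numbers, and the supremum is over finite increasing sequences of points where $f\ne0$. The angle $\angle(\zeta,\zeta')$ is the measure of the set of $\alpha\in[0,\pi)$ for which $\re(e^{i\alpha}\zeta)$ and $\re(e^{i\alpha}\zeta')$ have opposite signs. Let the $x_i$ exhaust the rational points where $f\neq0$. Monotone convergence gives the Crofton formula
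\begin{equation}\label{crofton}
W(f)=\int_0^\pi S\big(\re(e^{i\alpha}f)\big)\,\d\alpha .
\end{equation}
Convolution with the heat kernel does not increase $S$ \cite{Ka}. By \eqref{crofton}, and by the triangle inequality for $\angle$, we get for bounded $f$ and for continuous $\rho>0$ and $\theta$
\begin{equation}\label{W}
W(p_s*f)\le W(f),\qquad W(\rho e^{i\theta}f)\le W(f)+\operatorname{TV}(\theta).
\end{equation}

\emph{The finite model.} Suppose that $E=\emptyset$ and that the $\rho_j>0$ and $\theta_j$ are continuous. We show that the matrix \eqref{matrix} is invertible. Put $n=n_1+n_2$, and let $\mathcal V_\tau$ be the real span of the $f^a_k(\tau,\cdot)$, $k<n_a$. By \eqref{gen} it consists of the functions
\[
p_{T+\tau}(0,x)\big(P_1(x)e^{\lambda_1x}+P_2(x)e^{\lambda_2x}\big),\qquad \deg P_a<n_a,\qquad \lambda_a=\frac{e_a}{2(T+\tau)} .
\]
By Rolle's theorem a nonzero element has at most $n-1$ real zeros, counted with multiplicity. Apply this to a subspace of the same form and of dimension $m+1\le n$. It shows that for any $m\le n-1$ points there is an element of $\mathcal V_\tau$ that changes sign at these points and vanishes nowhere else. Hence a nonzero bounded continuous real function orthogonal to $\mathcal V_\tau$ has at least $n$ sign changes.

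If \eqref{matrix} were singular, there would be a nonzero $f^{\rm in}\in\mathcal V_{\tau_1}+i\mathcal V_{\tau_1}$ such that
\[
f^{\rm out}:=g_r\cdot p_{\tau_r-\tau_{r-1}}*\big(\cdots g_2\cdot p_{\tau_2-\tau_1}*(g_1f^{\rm in})\big)
\]
is orthogonal to $\mathcal V_{-\tau_r}$. We have $f^{\rm out}\not\equiv0$, because the $g_j$ have no zeros and the heat semigroup is injective on $L^1$. So $\re(e^{i\alpha}f^{\rm out})$ is nonzero for all but at most one $\alpha\in[0,\pi)$, and it is orthogonal to $\mathcal V_{-\tau_r}$. From \eqref{crofton} and \eqref{W} we obtain
\[
n\pi\le W(f^{\rm out})\le W(f^{\rm in})+\Theta\le(n-1)\pi+\Theta,
\]
which contradicts $\Theta<\pi$. Thus $\det[\Id+\M^T_\Phi]\ne0$.

\emph{The limit.} Let $\Phi_w$ be the weight with $\rho_je^{iw\theta_j}$ in place of $g_j$, for $w$ in the strip $|\re w|\,\Theta<\pi$. Let $\mathcal Z$ be the set of holomorphic functions on this strip that either have no zeros or vanish identically. By the theorems of Vitali and Hurwitz, $\mathcal Z$ is closed under locally bounded pointwise limits.

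Under the assumptions made for the finite model, $w\mapsto\det[\Id+\M^T_{\Phi_w}]$ belongs to $\mathcal Z$, since the imaginary part of $w$ only changes the moduli $\rho_j$. These functions are locally bounded uniformly in $T$, by the majorants in Lemma \ref{conv}. So $w\mapsto\Ft(\Phi_w)$ belongs to $\mathcal Z$.

For general $\rho_j$ and $\theta_j$ we repeat Step 2 of the proof of Theorem \ref{main}, with the approximations $\max(\rho_j*\eta_\varepsilon,\varepsilon)$ and $\theta_j*\eta_\varepsilon$, where $\eta_\varepsilon\geq0$ is a compactly supported mollifier. They do not increase the total variation of the phases. Steps 3 and 4 only introduce nonnegative factors. By \eqref{dom}, all these limits are locally bounded in $w$. Therefore $w\mapsto\Ft(\Phi_w)$ belongs to $\mathcal Z$ in general. It is positive at $w=0$, so it does not vanish at $w=1$.\QED

For a single height the theorem says that all zeros are negative. An analogous property of periodic dimer models is familiar from the theory of their spectral curves \cite{KOS}.

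\begin{cor}\label{bern}
For every $(\tau,\xi)$ there are $k\in\Z$ and independent Bernoulli variables $b_i,b_i'$ with summable means such that $h(\tau,\xi)$ has the law of $k+\sum_ib_i-\sum_ib_i'$. Theorem \ref{zeros} becomes false if $\Theta<\pi$ is replaced by $\Theta\le\pi$.
\end{cor}
{\bf Proof.} Let $h_T$ be the height in the finite model. The previous proof, with the mollification performed at fixed $T$, shows that all zeros of the Laurent polynomial $\EE[z^{h_T}|N_T]$ in $\C\setminus\{0\}$ are negative. The law of $h_T$ given $N_T$ is thus a shifted convolution of Bernoulli laws. In particular it is a totally positive sequence, meaning that all minors of its Toeplitz matrix are nonnegative. By the coupling in Step 1 it converges to the law of $h=h(\tau,\xi)$, which is therefore totally positive as well. Edrei's theorem \cite{Ed} on such sequences gives
\[
\langle z^h\rangle=Cz^ke^{qz+q'/z}\prod_i\frac{(1+\alpha_iz)(1+\alpha_i'/z)}{(1-\beta_iz)(1-\beta_i'/z)},
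\]
with $k\in\Z$, $q,q'\ge0$ and summable nonnegative sequences $\alpha_i,\alpha_i',\beta_i,\beta_i'$.

The left side is holomorphic on $\C\setminus\{0\}$, so $\beta_i=\beta_i'=0$. For $z\ge1$, the inequality $h\le\#\{i:X_i(\tau)>\xi\}$ gives $\langle z^h\rangle\le F_2(\wt\s)^{-1}\prod_i(1+(z-1)\mu_i)$, where the $\mu_i$ are the eigenvalues of the Airy kernel on a half-line. They are summable, so the bound is $e^{o(z)}$ as $z\to+\infty$, and $q=0$. In the same way $q'=0$. The remaining product is the asserted decomposition.

Finally, $\T_1(\tau)$ has no atoms, so $h(\tau,\xi)$ is not constant for some $\xi$. For this $\xi$ the product has a negative zero, and there $\Theta=\pi$.\QED

\appendix
\section{Sets that are unbounded in time}

\begin{prop}\label{app}
For every weight $\Phi$, the operators $\M_{\Phi_L}$ converge in trace norm as $L\to\infty$ along the integers.
\end{prop}
{\bf Proof.} Fix an integer $L_0\ge2$ larger than all $|\tau_j|$. For an integer $m>L_0$, let $\chi^+_m$ be the indicator that the path meets $E$ at a time in $(m-1,m]$ but at no time in $(L_0,m-1]$. Define $\chi_m^-$ in the same way for negative times, and put $\chi^\pm_{L_0}=-1$. Then
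\[
\Phi_L=\sum_{l,m=L_0}^L\Psi_{lm},\qquad \Psi_{lm}:=\Phi_{L_0}\,\chi^-_l\chi^+_m ,
\]
and $\Psi_{L_0L_0}=\Phi_{L_0}$. Each of the other terms vanishes on paths that stay very high or very low, so all four of its brackets are defined. It suffices to find $c_0,C>0$ such that
\begin{equation}\label{goal}
\big\|[\Psi_{lm}]_{ab}\big\|_1\le e^{-c_0M^3+CM^2},\qquad M:=\max(l,m)>L_0 .
\end{equation}
Time reversal transposes the brackets and preserves \eqref{region}, so we may assume $m=M$.

We evaluate \eqref{bracket} on $[-l,m]$. Let $\mathbb W$ be the measure on paths under which $\gamma(m)$ is distributed according to Lebesgue measure and the increments are those of an independent Brownian motion. Then
\begin{equation}\label{Wint}
\big\|[\Psi_{lm}]_{ab}\big\|_1\le\int\|\phi_a(-l,\gamma(-l))\|\ \|\phi_b(-m,\gamma(m))\|\ |\Psi_{lm}(\gamma)|\ \mathbb W(\d\gamma).
\end{equation}
By \eqref{A}, $|A_t(\tau,x)|\le e^{tc^3/3+\tau c^2-cx}$ whenever $tc+\tau\ge1$. For $\tau=-k\le-2$ we choose $c=3k/(2t)$ and obtain
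\begin{equation}\label{tail}
\|\phi_b(-k,x)\|\le C\exp\Big(-\frac{9k^3}{8t_b^2}-\frac{3k}{2t_b}(\s_b\pm x)\Big),
\end{equation}
with the sign $+$ for $b=1$ and $-$ for $b=2$.

Let $\omega_-$, $\omega_+$ and $\omega$ be the oscillations of $\gamma$ on $[-l,-l+1]$, on $[m-1,m]$ and on $[-l,m]$. If $\Psi_{lm}(\gamma)\ne0$, then by \eqref{region}
\begin{equation}\label{range}
-R-\kappa m^2/t_1-\omega_+\le\gamma(m)\le R+\kappa m^2/t_2+\omega_+ .
\end{equation}
Together with \eqref{tail} this gives
\[
\|\phi_b(-m,\gamma(m))\|\le\exp\Big(-\frac{3}{2t_b^2}\Big(\frac34-\kappa\Big)m^3+Cm(1+\omega_+)\Big).
\]
If $l>L_0$, the same argument bounds the first factor in \eqref{Wint} by $e^{Cm(1+\omega_-)}$. If $l=L_0$, then \eqref{tail} and \eqref{range} bound it by $e^{C(m^2+\omega)}$. Integrating $\gamma(m)$ over the interval \eqref{range} contributes a factor at most $C(m^2+\omega)$. Finally, the Gaussian tails of Brownian oscillations and H\"older's inequality give $\EE\, e^{Cm(\omega_-+\omega_+)+C\omega}\le e^{C'm^2}$. Since $\kappa<3/4$, this proves \eqref{goal}.\QED

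\end{document}
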